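# The Irreversibility Effect with Many Periods: A Characterization for Smooth Concave Conversion Problems

Claude

*Autonomous unpublished manuscript*

A planner converts an environment of fixed size, irreversibly, over infinitely many periods. The *irreversibility effect* holds if the prospect of finer information never raises current conversion. Suppose that the one-period payoff is bounded, smooth and concave, with negative curvature in the new stock, and that at every level of the stock the decision to convert can hinge on news. We show that the effect holds if and only if, on the moves that are ever optimal, the payoff either is additively separable in the old and new stocks or, after a change of units and of accounting, has constant returns to scale. The optimal policy is then an exercise boundary or a proportional rule. For strictly concave benefits, we give mild conditions on primitives under which the effect is destroyed by arbitrarily small curvature of the conversion cost at zero, or by an arbitrarily small interaction between two environments. *Journal of Economic Literature* Classification Numbers: C61, D81, D83, Q30.

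## 1. INTRODUCTION

In this paper we ask when a planner who expects to learn more should develop less today. Arrow and Fisher [1] and Henry [11] identified this effect. Scheinkman and Zariphopoulou [16] extended the Arrow–Fisher example to many periods and risk aversion. For a power utility they found that the optimal policy is given by an exercise boundary. They describe the bias towards conservation as typical. Our aim is to find its exact scope in models with many periods.

We work in discrete time. The payoff $u(x,y)$ depends on the fraction $x$ converted before the period, on the fraction $y\ge x$ converted after it, on an observed shock and on an unknown parameter. This covers fluctuating benefits as in [16], conversion costs, and learning about the damage from a permanent pollutant. We assume that $u$ is bounded, smooth and concave, with $u_{yy}<0$. The effect is required for every shock process and every pair of nested information structures with finitely many signals per date.

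Theorem 3.1 is the main result. It assumes that at every level of the stock there is a situation in which news decides whether any conversion takes place. It then shows that the effect has exactly two sources. Either the payoff is *separable*, and the policy is an exercise boundary, or the payoff is *scale invariant*, and the planner converts a share of what remains, suitably measured, that does not depend on the stock. Both conditions concern only the moves that are sometimes optimal. No hybrid of the two is possible.

The argument also has a local form, which does not need the assumption at every level. In Section 4 we apply it to strictly concave benefits and a convex conversion cost $C$. Suppose that there is an interior steady state which some realization would make excessive. Then the effect fails whenever $C''(0)>0$. The restriction to linear costs in [16, Remark 2.2] is thus essential for the effect in our setting. In Section 5 we show that two environments managed together cannot interact, if the effect holds and shocks are sufficiently varied.

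The proof rests on one observation. Under the effect, a signal that is worthless at one level of the stock is worthless at all higher levels. We apply this to early news about which future the planner faces. Unless the payoff is separable, all continuation values with a given prior must then lie on a single line, up to constants. The kink created by irreversibility, and the fact that information is worthless after full conversion, turn this into the global dichotomy.

Most earlier work has a single decision after information arrives. In that setting Epstein [7] gave a criterion in terms of an indirect value function, and Freixas and Laffont [8] treated separable payoffs. Kolstad [13], Ulph and Ulph [17] and Gollier, Jullien and Treich [9] studied stock externalities, where both signs occur. The closest result to ours is due to Salanié and Treich [15]. For Epstein's model they give a necessary and sufficient condition on primitives and show that the sign is generically ambiguous. Jones and Ostroy [12], De Lara [4, 5] and Whitmeyer [18] study when one static decision problem makes information more valuable than another.

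With many periods, positive results are available for separable models. See Demers [6], and the reduction to stopping problems in Baldursson and Karatzas [2] and Riedel and Su [14]. The linearity of the value under constant returns goes back to Hayashi [10]. The sufficiency half of our theorem builds on these ideas. The new part is the converse, for which we know of no earlier many-period result.

## 2. THE MODEL

Let $\Omega$ be a finite set of values of an unknown parameter, let $S$ be a nonempty set of shocks, and let $\beta\in(0,1)$. A *move* is a pair $(x,y)$ with $0\le x\le y\le1$, and it yields $u(x,y,s,\omega)$. We assume throughout that $u$ is bounded and that, for each $(s,\omega)$:

- $u$ is continuous and concave in $(x,y)$;
- $u$ is $C^2$ on $\{0<x\le y<1\}$, up to the diagonal, with $u_{yy}<0$ there;
- $u(\cdot,1,s,\omega)$ is differentiable on $(0,1)$.

*Remark 2.1.* The payoff in [16] has $\Omega$ a singleton, $s=(X,Y)$ and $u=U((1-y)X,yY)$. If instead $S$ is a singleton, we obtain a model of pure learning, as in [7] and [13].

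A *scenario* is a probability space with a random variable $\omega\in\Omega$, a filtration $\mathbb F=(\mathcal F_t)_{t\ge0}$ of finite $\sigma$-fields, and an adapted process $s_t\in S$. The field $\mathcal F_0$ need not be trivial. The value function of the scenario is

$$W(x)=\sup E\sum_{t\ge0}\beta^t u(\theta_{t-1},\theta_t,s_t,\omega),\tag{1}$$

where the supremum is over adapted processes with $x=\theta_{-1}\le\theta_0\le\theta_1\le\dots\le1$. We write $\mathcal W(\mu)$ for the set of value functions of scenarios in which $\omega$ has law $\mu$. Two scenarios can be mixed by a coin that is observed at date 0. Hence

$$\lambda\mathcal W(\mu)+(1-\lambda)\mathcal W(\nu)\subset\mathcal W(\lambda\mu+(1-\lambda)\nu),\qquad 0\le\lambda\le1.\tag{2}$$

A *situation* is a pair $\sigma=(s,\mu)$. We put $u(x,y,\sigma)=\sum_\omega\mu(\omega)u(x,y,s,\omega)$, and average other functions of $\omega$ in the same way. A planner in situation $\sigma$, whose future is described by $W\in\mathcal W(\mu)$, obtains

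$$T_\sigma W(x)=\max_{x\le y\le1}\,[u(x,y,\sigma)+\beta W(y)].\tag{3}$$

Placing one period in front of a scenario shows that $T_\sigma W\in\mathcal W(\mu)$. For $0<x<1$ the maximizer in (3) is unique, and we denote it by $\psi(x,\sigma,W)$. It is continuous in $x$ and under uniform convergence of the objective. We also set

$$r(x,y,\sigma,W)=u_y(x,y,\sigma)+\beta W'(y),\qquad N(x,\sigma)=(u_y+\beta u_x)(x,x,\sigma).$$

**PROPOSITION 2.1.** *(i) Value functions are concave, continuous on $[0,1]$, and $C^1$ on $(0,1)$. For $0<x<1$,*

$$(T_\sigma W)'(x)=u_x(x,\psi(x,\sigma,W),\sigma)+\min\{0,r(x,x,\sigma,W)\}.\tag{4}$$

*(ii) Let $V_\sigma\in\mathcal W(\mu)$ be the value when $s_t\equiv s$ and nothing is learned. If $N(x,\sigma)\le0$, then $V_\sigma'(x)=(u_x+u_y)(x,x,\sigma)/(1-\beta)$. If $N(x,\sigma)>0$, then $\psi(x,\sigma,V_\sigma)>x$.*

Proof: See Appendix A.

The marginal gain $r$ is strictly decreasing in $y$. For $x\le y<1$ we have $\psi>y$ exactly when $r>0$. For $x<y<1$ we have $\psi=y$ exactly when $r=0$.

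A *nested pair* consists of two scenarios that differ only in their filtrations $\mathbb F$ and $\mathbb G$, with $\mathcal F_t\subset\mathcal G_t$ for all $t$. The function $I=W^{\mathbb G}-W^{\mathbb F}\ge0$ is called a *value of information*.

**DEFINITION 2.1.** The *irreversibility effect* holds if

$$\psi(x,\sigma,W^{\mathbb G})\le\psi(x,\sigma,W^{\mathbb F})$$

for every nested pair, every $x\in(0,1)$ and every $\sigma=(s,\mu)$, where $\mu$ is the law of $\omega$ in the pair.

Uncertainty that does not bear on the decision cannot restrict the payoff. We therefore need a notion of news that matters.

**DEFINITION 2.2.** Let $0<x\le y<1$, and let $\sigma=(s,\mu)$ with $\mu$ of full support. The triple $(x,y,\sigma)$ is *pivotal* if there are $W^+,W^-\in\mathcal W(\mu)$ with

$$r(x,y,\sigma,W^+)>0>r(x,y,\sigma,W^-).\tag{5}$$

This condition is open in $(x,y)$. Our global results use the following assumption.

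**(A)** *For every $x\in(0,1)$ there is a $\sigma$ such that $(x,x,\sigma)$ is pivotal.*

In words, in some situation one outlook makes the planner convert, while another makes the constraint $y\ge x$ strictly binding.

*Remark 2.2.* Proposition 2.1(ii) gives a test on primitives. Write $d=u_x+u_y$, evaluated at $(x,x)$. The triple $(x,x,\sigma)$ is pivotal if there are situations $\sigma',\sigma''$, with the same full-support $\mu$ as $\sigma$ and with $N\le0$, such that

$$\beta d(\sigma')<-(1-\beta)u_y(x,x,\sigma)<\beta d(\sigma'').$$

For example, if $u=f(y,s)$, then (A) holds when $\{f_y(x,s):s\in S\}$ contains a neighborhood of zero for each $x\in(0,1)$.

## 3. CHARACTERIZATION OF THE IRREVERSIBILITY EFFECT

A move $(x,y)$ with $0<x<1$ is *used under $s$* if $y=\psi(x,(s,\mu),W)$ for some $\mu$ and some $W\in\mathcal W(\mu)$. By (2) and continuity, the values of $y$ used from a given $x$ under $s$ form an interval. Lowering the payoff of unused moves changes no decision, so the conditions below concern used moves.

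**DEFINITION 3.1.** (i) The payoff is *separable* if there are functions $f$ and $h$ such that

$$u(x,y,s,\omega)=f(y,s,\omega)+h(x,s,\omega)$$

for all $s$, all $\omega$ and all moves used under $s$.

(ii) The payoff is *scale invariant* if there are continuous functions $R$ and $\Lambda(\cdot,\omega)$ on $[0,1]$ that vanish at 1, with $R$ strictly decreasing, together with sets $E_s\subset[0,1]$ and a function $g$, such that the following holds. Every move used under $s$ has $R(y)/R(x)\in E_s$, and

$$u(x,y,s,\omega)=R(x)\,g\Big(\frac{R(y)}{R(x)},s,\omega\Big)+\Lambda(x,\omega)-\beta\Lambda(y,\omega)+u(1,1,s,\omega)\tag{6}$$

whenever $0<x<1$ and $R(y)/R(x)\in E_s$.

Here $R$ measures the remaining environment. The terms in $\Lambda$ telescope in (1), so they affect no decision.

**THEOREM 3.1.** *Under (A), the following are equivalent.*

*(a) The irreversibility effect holds.*

*(b) Every value of information is non-increasing in the converted fraction.*

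*(c) The payoff is separable or scale invariant.*

*The two cases in (c) exclude each other. In the first, for each $(\sigma,W)$ there is a $b\in[0,1]$ such that*

$$\psi(x,\sigma,W)=\max\{x,b\},\qquad 0<x<1.\tag{7}$$

*In the second, $R$ can be chosen so that for each $(\sigma,W)$ there is an $e\in[0,1]$ such that*

$$R(\psi(x,\sigma,W))=eR(x),\qquad 0<x<1.\tag{8}$$

The next result does not use (A).

**THEOREM 3.2.** *If the irreversibility effect holds and $(x_0,x_0,\sigma)$ is pivotal, then at that point either $u_{xy}=0$ or $u_{xy}\ge-u_{yy}$.*

*Remark 3.1.* Both cases in (c) occur under (A), as Remark 2.2 shows. A separable example is $u=((1-y)X)^p+(yY)^p$, with $0<p<1$ and $(X,Y)\in(0,1]^2$. A scale invariant example, with $R(x)=1-x$, is

$$u=s(1-y)+(y-x)-\frac{(y-x)^2}{2(1-x)},\qquad s\in[0,1].$$

### 3.1. Four lemmas

Let $\mathcal D$ be the linear span of the differences $W_1-W_2$, where $W_1,W_2\in\mathcal W(\nu)$ for some $\nu$. If $\mu$ has full support, we can write $\mu=\varepsilon\nu+(1-\varepsilon)\nu'$ with $\varepsilon>0$. Mixing both $W_i$ with one element of $\mathcal W(\nu')$ shows that $\mathcal W(\mu)-\mathcal W(\mu)$ already spans $\mathcal D$. For the same reason, every value of information is a positive multiple of one that comes from a nested pair with law $\mu$. We omit $\sigma$ from the notation when it is fixed.

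**LEMMA 3.1.** *If the irreversibility effect holds and $(x,y,\sigma)$ is pivotal with $x<y$, then $I'(y)\le0$ for every value of information $I$.*

Proof: We may assume that the nested pair has law $\mu$. By (5), for small $\eta>0$ there is a convex combination $Z$ of $W^\pm$ with $r(x,y,\eta W^{\mathbb F}+(1-\eta)Z)=0$. Mixing both scenarios with $Z$ gives a new nested pair. Under its coarser member the planner chooses $y$. Under its finer member the marginal gain at $y$ is $\beta\eta I'(y)$, which therefore cannot be positive. ∎

Since (5) is an open condition, the effect makes every $I$ non-increasing on a fixed neighborhood of any $x_0$ for which some $(x_0,x_0,\sigma)$ is pivotal.

The next lemma adapts the refinement principle in [18, Lemma 3.8].

**LEMMA 3.2.** *Suppose that every value of information is non-increasing on $[x,x']\subset(0,1)$. If $W_1,W_2\in\mathcal W(\mu)$ and $\psi(x,\sigma,W_1)=\psi(x,\sigma,W_2)$, then $\psi(x',\sigma,W_1)=\psi(x',\sigma,W_2)$.*

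Proof: Let a fair coin decide which of the two scenarios follows a first period in situation $\sigma$. The value of seeing the coin one period early is

$$I=\tfrac12T_\sigma W_1+\tfrac12T_\sigma W_2-T_\sigma\big(\tfrac12W_1+\tfrac12W_2\big).$$

It vanishes at a point exactly when the two maximizers coincide there. Now $0\le I(x')\le I(x)=0$. ∎

We will use an elementary fact.

(L) *Let $A$ and $B$ be affine functions on a convex set. If $A$ takes both signs and $B$ vanishes wherever $A$ does, then $B=\kappa A$ for a constant $\kappa$.*

Indeed, a segment between points where $A$ has opposite signs contains a zero of $A$. Hence $B/A$ takes the same value at its two ends.

Let $\Gamma$ be the set of points of $(0,1)$ that lie in an open interval $J$ with the following property: there is an $m\in\mathcal D$ with $m'>0$ on $J$ such that $\Delta'/m'$ is constant on $J$ for every $\Delta\in\mathcal D$. The set $\Gamma$ is open.

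**LEMMA 3.3.** *Suppose that every value of information is non-increasing on a fixed neighborhood of $x$. If $(x,y_0,\sigma)$ is pivotal, $x<y_0$ and $u_{xy}(x,y_0,\sigma)\ne0$, then $y_0\in\Gamma$.*

Proof: Choose an open interval $J\subset(x,1)$ around $y_0$ on which (5) holds with fixed $W^\pm$ and on which $u_{xy}(x,\cdot)$ has constant sign. Then $m=W^+-W^-$ has $m'>0$ on $J$. Suppose first that $u_{xy}>0$.

Fix $y\in J$, and let $\mathcal Z=\{W\in\mathcal W(\mu):r(x,y,W)=0\}$. This set is nonempty, and all its members lead to the choice $y$ at $x$. By Lemma 3.2 they lead to a common choice $\chi(x')$ at each $x'$ slightly above $x$. The function $\chi$ is continuous and $\chi(x)=y$. Moreover $\chi(x')>y$, since $u_y(x',y)>u_y(x,y)$. Thus the values of $\chi$ cover a right neighborhood of $y$.

These choices are interior, so the affine function $r(x',\chi(x'),\cdot)$ vanishes on $\mathcal Z$. By (L) it equals $\kappa\,r(x,y,\cdot)$ on $\mathcal W(\mu)$, for some $\kappa=\kappa(x')$. Taking differences gives

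$$\Delta'(\chi(x'))=\kappa\,\Delta'(y)\qquad\text{for all }\Delta\in\mathcal D.$$

This applies also to $m$. Hence the continuous function $\Delta'/m'$ is constant on a right neighborhood of each point of $J$, and so it is constant on $J$. If $u_{xy}<0$, the same argument works with left neighborhoods. ∎

The last lemma exploits the constraint $y\ge x$.

**LEMMA 3.4.** *If $x_0\in\Gamma$ and $(x_0,x_0,\sigma)$ is pivotal, then $u_{xy}+u_{yy}\ge0$ at $(x_0,x_0,\sigma)$.*

Proof: In the definition of $\Gamma$ we may take $m=W^+-W^-$. Let $W_0$ be the convex combination of $W^\pm$ with $r(x_0,x_0,W_0)=0$. For some $\varepsilon>0$ we have $W_a=W_0+am\in\mathcal W(\mu)$ when $|a|<\varepsilon$. Write

$$r(x,x,W_a)=\beta m'(x)(a-\alpha(x)).$$

The function $\alpha$ is continuous and $\alpha(x_0)=0$. Shrink $J$ so that $|\alpha|<\varepsilon$ on $J$, and put $\bar\alpha=\sup_J\alpha$. Since $T_\sigma W_a-T_\sigma W_0\in\mathcal D$, there is a function $\gamma$ with

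$$(T_\sigma W_a)'(x)=(T_\sigma W_0)'(x)+\gamma(a)m'(x),\qquad x\in J.\tag{9}$$

For $a\le\alpha(x)$ the planner does not convert, and (4) gives

$$(T_\sigma W_a)'(x)=u_x(x,x)+r(x,x,W_a).\tag{10}$$

Letting $x$ range over $J$, we see that $\gamma$ is affine on $(-\varepsilon,\bar\alpha)$. By (9), equation (10) therefore holds for all $x\in J$ and all $a\in(-\varepsilon,\bar\alpha)$.

Take $x\in J$ with $\alpha(x)<\bar\alpha$, and let $a\downarrow\alpha(x)$. The choice $y_a=\psi(x,W_a)$ exceeds $x$ and tends to $x$, so $r(x,y_a,W_a)=0$. By (4), (10) and the concavity of $W_a$,

$$u_x(x,y_a)-u_x(x,x)=r(x,x,W_a)-r(x,y_a,W_a)\ge u_y(x,x)-u_y(x,y_a).$$

Dividing by $y_a-x$ and passing to the limit gives $u_{xy}+u_{yy}\ge0$ at $(x,x)$. If $x_0$ is a limit of such points, we are done.

Otherwise $\alpha$ is constant, hence zero, near $x_0$. Then $u_y(x,x)=-\beta W_0'(x)$ is non-decreasing near $x_0$, which gives the same inequality. ∎

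### 3.2. Proofs of the theorems

Proof of Theorem 3.2: Suppose that $u_{xy}(x_0,x_0,\sigma)\ne0$. By Lemma 3.1, Lemma 3.3 applies with $y_0=x_0$ and $x$ slightly below $x_0$. Hence $x_0\in\Gamma$, and Lemma 3.4 gives the result. ∎

Proof of Theorem 3.1: Lemma 3.1 and (A) show that (a) implies (b). If (b) holds, finer information weakly lowers $r$ everywhere, which gives (a). That (c) implies (b) is Theorem 6.1 below. We now assume (b) and prove (c).

*Step 1. The set $\Gamma$ is empty or equal to $(0,1)$.* Let $x_n\in\Gamma$ converge to $x_0\in(0,1)$, and choose $\sigma$ with $(x_0,x_0,\sigma)$ pivotal. Then $(x_n,x_n,\sigma)$ is pivotal for large $n$. Lemma 3.4 and continuity give $u_{xy}\ge-u_{yy}>0$ at $(x_0,x_0,\sigma)$. By Lemma 3.3, with $x$ slightly below $y_0=x_0$, we get $x_0\in\Gamma$. So $\Gamma$ is both open and closed in $(0,1)$.

*Step 2. If $\Gamma$ is empty, the payoff is separable and (7) holds.* By Lemma 3.3, $u_{xy}=0$ at every pivotal triple with $x<y$. We first deduce that

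$$u_{xy}(x,y,s,\omega)=0\quad\text{for all }\omega,\text{ if }(x,y)\text{ is used under }s\text{ and }x<y<1.\tag{11}$$

Let $y=\psi(x,(s,\mu),W)$. By (A) at the level $y$, there are a full-support $\nu$ and $W^\pm\in\mathcal W(\nu)$ such that $m=W^+-W^-$ has $m'(y)>0$. Put $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\nu$. Let $y_\varepsilon$ be the choice from $x$ in situation $(s,\mu_\varepsilon)$ with continuation $(1-\varepsilon)W+\varepsilon(W^++W^-)/2$. Then $y_\varepsilon\to y$ as $\varepsilon\to0$.

For small $\varepsilon$, the continuations $(1-\varepsilon)W+\varepsilon W^\pm$ give marginal gains $\pm\beta\varepsilon m'(y_\varepsilon)/2$ at $y_\varepsilon$. So $(x,y_\varepsilon,(s,\mu_\varepsilon))$ is pivotal. By (2), it remains pivotal when $\mu_\varepsilon$ is moved slightly towards the point mass at $\omega$. Since $u_{xy}$ is affine in the belief, $u_{xy}(x,y_\varepsilon,s,\omega)=0$. Letting $\varepsilon\to0$ proves (11).

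Now fix $(\sigma,W)$, and let $O$ be the open set where $x<\psi(x)<1$. For $x\in O$, (11) gives $r(x',\psi(x),W)=o(|x'-x|)$. Locally, $r$ decreases in $y$ at a rate bounded away from zero. Hence $\psi(x')-\psi(x)=o(|x'-x|)$.

Thus $\psi$ equals a constant $b$ on each component of $O$, and by continuity that component must be $(0,b)$. Outside $O$ the continuous function $\psi$ satisfies $\psi(x)\in\{x,1\}$. This proves (7), with $b\in\{0,1\}$ if $O$ is empty.

Finally, let $y_1<y_2$ both be used from $x$ under $s$. Each $b\in(y_1,y_2)$ is used from $x$, and so, by (7), from every $x'\in(0,x]$. By (11), $u_{xy}(\cdot,\cdot,s,\omega)$ vanishes on $(0,x]\times(y_1,y_2)$. Hence $u(x,y,s,\omega)-u(0,y,s,\omega)$ is the same at $y_1$ and at $y_2$. The payoff is separable, with $f(y,s,\omega)=u(0,y,s,\omega)$.

*Step 3. If $\Gamma=(0,1)$, the payoff is scale invariant and (8) holds.* For $\Delta\in\mathcal D$, the zero set of $\Delta'$ is now both open and closed in $(0,1)$. Hence some $m\in\mathcal D$ has $m'>0$ everywhere, and every element of $\mathcal D$ is a multiple of $m$ plus a constant. Put $R=m(1)-m$.

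For each $\omega$, choose a value function of a scenario in which $\omega$ is certain. Subtract its value at 1, and call the result $\Lambda(\cdot,\omega)$. By (2), each $W\in\mathcal W(\mu)$ has the form

$$W=\Lambda(\cdot,\mu)+aR+W(1)\tag{12}$$

for a unique number $a$. Let $K$ be the set of pairs $z=(\mu,a)$ that arise. It is convex, it projects onto all beliefs, and its fiber over each full-support belief is a nondegenerate interval. So the cone generated by $K$ has nonempty interior in $\mathbb R^\Omega\times\mathbb R$.

Fix $s$. For $0<x<1$, define $v(x,y)\in\mathbb R^\Omega\times\mathbb R$ by

$$v_\omega=\frac{u(x,y,s,\omega)-u(1,1,s,\omega)+\beta\Lambda(y,\omega)-\Lambda(x,\omega)}{R(x)},\qquad v_*=\frac{\beta R(y)}{R(x)}.$$

Let $H_x(z)=\max_{x\le y\le1}z\cdot v(x,y)$. If $z\in K$ corresponds to $W$, and $\sigma=(s,\mu)$, then the unique maximizer is $\psi(x,\sigma,W)$ and

$$H_x(z)=\frac{T_\sigma W(x)-T_\sigma W(1)-\Lambda(x,\mu)}{R(x)}.$$

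By (12), applied to $T_\sigma W$, this does not depend on $x$. So the support functions $H_x$ agree on the cone generated by $K$.

The support function of a compact set is differentiable where the maximizing point is unique, and its gradient is that point. Therefore $v(x,\psi(x,\sigma,W))$ is independent of $x$ when $z$ is in the relative interior of $K$. By continuity the same holds for all $z\in K$.

The last coordinate gives (8). Let $E_s$ be the set of numbers $e$ that occur in (8). For $e\in E_s$, define $g(e,s,\omega)=v_\omega(x,y)$, where $R(y)=eR(x)$. We have just shown that this does not depend on $x$, and (6) follows.

*Step 4. The cases exclude each other.* Suppose that the payoff is separable. A pivotal move with $x<y$ has a neighborhood of used moves, so $u_{xy}=0$ there. By continuity $u_{xy}=0$ at pivotal diagonal points, and Lemma 3.4 shows that $\Gamma$ is empty. If the payoff is scale invariant, equation (B.1) shows that $\mathcal D$ lies in the span of $R$ and the constants. Then (A) gives $\Gamma=(0,1)$. ∎

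## 4. THE CASE OF CONVEX CONVERSION COSTS

In this section

$$u(x,y,s,\omega)=f(y,s,\omega)-C(y-x),\tag{13}$$

where $f_{yy}<0$ on $(0,1)$, and $C$ is convex and $C^2$ on $[0,1]$. With $f=U((1-y)X,yY)$, this adds a conversion cost to the payoff of [16]. If $-C$ is the benefit from emissions and $-f$ is the damage from their stock, it is a stock externality without decay. We have

$$u_{xy}=C'',\qquad u_{xy}+u_{yy}=f_{yy}<0,\qquad N(x,\sigma)=f_y(x,\sigma)-(1-\beta)C'(0).$$

**PROPERTY 4.1.** *Under (A), the irreversibility effect holds if and only if $C$ is affine.*

Proof: If $C$ is affine, the payoff is separable. Conversely, suppose that the effect holds. Lemma 3.4 shows that $\Gamma$ is empty, so (7) and (11) hold. By (A), each $b\in(0,1)$ is chosen, in some situation and for some continuation, from a point slightly below it. By (7) it is then chosen from every $x\in(0,b)$, and (11) gives $C''(b-x)=0$. ∎

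The next property replaces (A) by a condition on primitives at a single point.

**PROPERTY 4.2.** *Suppose that $N(x^*,\sigma)=0$ for some $x^*\in(0,1)$ and some $\sigma=(s,\mu)$ with $\mu$ of full support. Suppose also that $N(x^*,s',\omega')<0$ for some $(s',\omega')$. If $C''(0)>0$, the irreversibility effect fails.*

Proof: By Theorem 3.2 it suffices to find a pivotal diagonal point. For every situation $\tau$ we claim that

$$V_\tau'(x)\le\frac{f_y(x,\tau)}{1-\beta},\quad\text{with equality exactly when }N(x,\tau)\le0.\tag{14}$$

The case $N\le0$ is Proposition 2.1(ii). If $N>0$, the optimal path has $\theta_t\ge\theta_0>x$. The path $\theta_t-\varepsilon$ is feasible from $x-\varepsilon$ and has the same costs. By concavity,

$$V_\tau(x)-V_\tau(x-\varepsilon)\le\frac{f(\theta_0,\tau)-f(\theta_0-\varepsilon,\tau)}{1-\beta}.$$

Since $f$ is strictly concave, (14) follows.

For each $\omega$, let $s(\omega)$ be whichever of $s$ and $s'$ gives the smaller value of $f_y(x^*,\cdot,\omega)$. Let $W\in\mathcal W(\mu)$ be the value when $\omega$ is revealed at once and the shock is $s(\omega)$ forever. By (14),

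$$W'(x^*)\le\frac{\sum_\omega\mu(\omega)f_y(x^*,s(\omega),\omega)}{1-\beta}\le\frac{f_y(x^*,\sigma)}{1-\beta}=C'(0).$$

Equality throughout would require the numbers $N(x^*,s(\omega),\omega)$ to be nonpositive with mean zero. One of them is negative, so $W'(x^*)<C'(0)$. This means that $r(x^*,x^*,\sigma,W)<0$.

The inequality persists at $x$ slightly below $x^*$. There $N(x,\sigma)>0$, so $r(x,x,\sigma,V_\sigma)>0$. Hence $(x,x,\sigma)$ is pivotal. ∎

*Remark 4.1.* A three-date example shows the mechanism. Take undiscounted payoffs $s_ty-y^2/2-(y-x)^2/2$ and initial stock zero. Let $s_0=0$ and $s_1=1$, and let $s_2$ be 0 or 1 with equal probabilities. The first-order condition at date 0 is $3\theta_0=E\theta_1$.

If $s_2$ is learned at date 2, then $\theta_1=(4\theta_0+5)/11$ and $\theta_0=5/29$. If it is learned at date 1, then $\theta_1$ is $(\theta_0+1)/3$ or $(2\theta_0+3)/5$, and $\theta_0=14/79>5/29$. Earlier news removes a reason for caution at date 1, and the convex cost moves part of the extra conversion to date 0.

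## 5. THE CASE OF TWO ENVIRONMENTS

Now let $x,y\in[0,1]^2$, with $y\ge x$ in each coordinate, and let conversion be free. The payoff $f(y,s,\omega)$ is bounded, and is $C^2$ on the square with negative definite Hessian. Scenarios and nested pairs are defined as before. Value functions are concave, non-increasing, and $C^1$ in the open square (Appendix A).

We say that the effect holds if finer information never raises today's *total* conversion $y_1+y_2$. If $f$ is a sum of functions of $y_1$ and of $y_2$, the problem splits, and Theorem 6.1 gives the effect. We prove a local converse.

Fix $\sigma=(s,\mu)$ with $\mu$ of full support. Let $\mathcal O=\{f(\cdot,\sigma)+\beta W:W\in\mathcal W(\mu)\}$ be the convex set of today's objectives. An interior point $y$ is *pivotal for $\sigma$* if $\{\nabla\Phi(y):\Phi\in\mathcal O\}$ contains a neighborhood of zero.

**THEOREM 5.1.** *If the effect holds and $y$ is pivotal for $\sigma$, then $\partial_1\partial_2f(y,\sigma)=0$. In particular, the effect fails if there are an interior $y$ and a full-support $\mu$ such that $\{\nabla f(y,s,\mu):s\in S\}$ contains a neighborhood of zero and $\partial_1\partial_2f(y,s,\mu)\neq0$ for every $s$.*

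Proof: For $\Phi\in\mathcal O$, write $T\Phi(x)=\max_{p\ge x}\Phi(p)$, so that $T\Phi\in\mathcal W(\mu)$. Choose an open square $Q$ around $y$, and a convex hull $\mathcal P$ of finitely many objectives, such that $\{\nabla\Phi(z):\Phi\in\mathcal P\}$ contains a neighborhood of zero for each $z\in Q$.

*Step 1. Every value of information $I$ is non-increasing on $Q$.* As before, we may assume that the nested pair has law $\mu$. Fix $z\in Q$ and small $c,\delta>0$. For small $\eta>0$, choose $P_\eta\in\mathcal P$ so that

$$\Phi_\eta=\eta(f+\beta W^{\mathbb F})+(1-\eta)P_\eta$$

has gradient $(-c,0)$ at $z$. From $(z_1,z_2-\delta)$, the choice under $\Phi_\eta$ is $z$.

Finer information changes the objective to $\Phi_\eta+\beta\eta I$. Since $\mathcal P$ is compact, the new choice tends to $z$ as $\eta\to0$, and the first partial derivative there tends to $-c$. So its first coordinate is $z_1$ for small $\eta$. If $\partial_2I(z)>0$, its second coordinate would exceed $z_2$, contrary to the effect. The argument for $\partial_1I$ is symmetric. Consequently the proof of Lemma 3.2 applies to points $x\le x'$ of $Q$.

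*Step 2. A proportionality relation.* Take $\Phi^0\in\mathcal P$ with $\partial_1\Phi^0(y)<0=\partial_2\Phi^0(y)$, and take $x=(y_1,y_2-\delta)\in Q$. For small $t>0$, the choice under $\Phi^0$ from $x+(t,0)$ is a point $y^t=(y_1+t,c_t)\in Q$ with $c_t>x_2$.

Let $\Phi\in\mathcal O$ satisfy $\partial_2\Phi(y)=0$. For small $\varepsilon$, both $\Phi^0$ and $(1-\varepsilon)\Phi^0+\varepsilon\Phi$ lead from $x$ to $y$. So both lead from $x+(t,0)$ to $y^t$, and hence $\partial_2\Phi(y^t)=0$. By (L),

$$\partial_2\Phi(y^t)=\kappa_t\,\partial_2\Phi(y)\qquad\text{for all }\Phi\in\mathcal O.\tag{15}$$

Here $\kappa_t\ne0$, because $y^t\in Q$.

*Step 3. We have $c_t=y_2$ and $\kappa_t=1$.* Each $z\in Q$ is the global maximizer of some $\Phi^z\in\mathcal P$. Put $W^z=T\Phi^z$. For $p\in Q$ with $p_1\le z_1$,

$$\partial_2W^z(p)=0\quad\text{if and only if}\quad p_2\le z_2.\tag{16}$$

Indeed, if $p\le z$, then $W^z$ attains its maximum at $p$. If $p_2>z_2$, then $W^z(p)<W^z(z)$. By concavity and $\partial_1W^z\le0$, this is impossible when $\partial_2W^z(p)=0$.

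Fix $z_1>y_1+t$. First take $z_2>\max\{y_2,c_t\}$, and apply (15) to $f+\beta W^z$. This shows that (15) holds for $f$ itself, and therefore for every $W\in\mathcal W(\mu)$.

Next take $z_2=\min\{y_2,c_t\}$. If $c_t\ne y_2$, then by (16) exactly one of $\partial_2W^z(y)$ and $\partial_2W^z(y^t)$ vanishes. This contradicts (15), so $c_t=y_2$.

Finally let $z_2\uparrow y_2$. By compactness of $\mathcal P$, the choice from $y$ under $\Phi^z$ tends to $(z_1,y_2)$. So, for a fixed $z_2$ close to $y_2$, the choices from all points near $y$ have first coordinate above $y_1+t$. Hence $W^z(y_1,\cdot)=W^z(y_1+t,\cdot)$ near $y_2$. The common derivative at $y_2$ is nonzero by (16), so $\kappa_t=1$.

Thus $\partial_2f(y_1+t,y_2,\sigma)=\partial_2f(y,\sigma)$ for small $t>0$, which proves the first claim.

For the second, note that if $\nabla f(y,s',\mu)\le0$, then $\nabla V_{(s',\mu)}(y)=\nabla f(y,s',\mu)/(1-\beta)$, as in Proposition 2.1(ii). These gradients cover all small vectors with negative coordinates. So $y$ is pivotal for any $(s,\mu)$ at which $\nabla f(y,s,\mu)$ is small with positive coordinates. ∎

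## 6. A VERIFICATION RESULT AND CONCLUSION

We return to one environment. The following result, proved in Appendix B, completes the proof of Theorem 3.1. It does not use (A).

**THEOREM 6.1.** *If the payoff is separable or scale invariant, then every value of information is non-increasing, and the irreversibility effect holds.*

*Remark 6.1.* In the continuous-time model of [16], the value of information is also non-increasing, for arbitrary nested filtrations, provided that the values are finite. Let $x<x'$. Let $\theta$ be an $\mathbb F$-policy from $x$, and let $\eta$ be a $\mathbb G$-policy from $x'$. Then $\theta\vee x'$ is an $\mathbb F$-policy from $x'$, and $\eta+(\theta\wedge x')-x'$ is a $\mathbb G$-policy from $x$. At each instant the new pair has the same sum as the old pair and lies between its members. Concavity of the flow gives $W^{\mathbb G}(x)+W^{\mathbb F}(x')\ge W^{\mathbb F}(x)+W^{\mathbb G}(x')$. Our necessity results are proved in discrete time only.

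Under (A), and for bounded smooth concave payoffs, the many-period irreversibility effect comes from separability or from scale invariance, and from nothing else. Outside the scale invariant case, the effect therefore forces the policy to be an exercise boundary of the kind found in [16].

These conclusions concern the effect as a law that covers all nested information structures. A payoff outside the two classes may still show the effect in particular comparisons, such as some learning against none. For such payoffs, an argument for conservation based on future learning has to specify what will be learned and when.

## APPENDIX A

### Derivations concerning the Value Function

Proof of Proposition 2.1(i): Concavity follows from the concavity of $u$ and the convexity of the constraints. Each $W$ is a uniform limit of continuous finite-horizon values, so it is continuous. Conditioning on the atoms of $\mathcal F_0$, the dynamic programming principle expresses $W$ as a finite convex combination of functions $T_{\sigma_j}W_j$, with $\sigma_j=(s_j,\mu_j)$ and $W_j\in\mathcal W(\mu_j)$.

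For differentiability we adapt the argument of Benveniste and Scheinkman [3]. Fix $x\in(0,1)$, and let $k$ be the supremum of $W'(x-)-W'(x+)$ over all value functions. It is finite, because these functions are concave and uniformly bounded. Let $y=\psi(x,\sigma,W)$.

If $y>x$, then $T_\sigma W(x')\ge u(x',y,\sigma)+\beta W(y)$ near $x$, with equality at $x$. So $T_\sigma W$ has derivative $u_x(x,y,\sigma)$ at $x$. If $y=x$, then $T_\sigma W(x')\ge u(x',x',\sigma)+\beta W(x')$, with equality at $x$. So the jump in its derivative is at most $\beta k$.

Hence $k\le\beta k$, and $k=0$. A differentiable concave function is $C^1$. The same two inequalities now give (4).

With two environments, apply this argument to coordinate $i$, taking the supremum also over the other coordinate. If $y_i>x_i$, keep $y$ fixed. If $y_i=x_i$, move $y_i$ together with $x_i$. Both partial derivatives therefore exist in the open square, and concavity makes the value function $C^1$ there.

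Proof of Proposition 2.1(ii): By concavity, any path from $x$ gains at most $N(x,\sigma)\sum_t\beta^t(\theta_t-x)$ over the constant path. If $N\le0$, the constant path is therefore optimal.

Whenever the constant path is optimal, $V_\sigma(x')\ge u(x',x',\sigma)/(1-\beta)$ holds with equality at $x$. This gives the stated derivative, and $r(x,x,\sigma,V_\sigma)=N(x,\sigma)/(1-\beta)$. If $\psi(x,\sigma,V_\sigma)=x$, the constant path is optimal by stationarity, and $r\le0$ forces $N\le0$. ∎

## APPENDIX B

### Proof of the Verification Theorem

It suffices to show that $I$ is non-increasing, since finer information then weakly lowers $r$ everywhere.

*Scale invariant payoffs.* Fix $x\in(0,1)$. An adapted sequence $e_t\in E_{s_t}$ defines a feasible policy through $R(\theta_t)=e_tR(\theta_{t-1})$. The optimal policy has this form, because it makes only used moves until it reaches 1. After that, both $R$ and $\Lambda$ vanish. Summing (6) gives

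$$W(x)=\Lambda(x,\mu)+E\sum_t\beta^tu(1,1,s_t,\omega)+R(x)\sup_{(e_t)}E\sum_t\beta^te_0\cdots e_{t-1}\,g(e_t,s_t,\omega).\tag{B.1}$$

The series converge, since (6) shows that $g$ is bounded. Only the supremum depends on the filtration, and it does not depend on $x$. Hence $I=cR$ with $c\ge0$.

*Separable payoffs.* Fix $x\in(0,1)$. If $y$ is interior to the interval used from $x$ under $s$, then all nearby moves are used, by continuity of the policies. So $u_{xy}(x,y,s,\omega)=0$.

The function $u_x(x,\cdot,s,\omega)$ is continuous on $[x,1]$. At $y=1$ this follows from concavity and the differentiability of $u(\cdot,1,s,\omega)$. It is therefore a constant $A(s,\omega)$ on the used interval.

Put $A_t=A(s_t,\omega)$ and $B_t=u_y(x,x,s_t,\omega)$. Let $P_t^{\mathbb F}$ be the derivative at $x$ of the value from date $t$ on, conditional on $\mathcal F_t$. By (4),

$$P^{\mathbb F}_t=E[A_t\mid\mathcal F_t]+\min\{0,\,E[B_t+\beta P^{\mathbb F}_{t+1}\mid\mathcal F_t]\}.\tag{B.2}$$

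The same equation holds for $\mathbb G$. Conditioning it on $\mathcal F_t$ and using Jensen's inequality, we obtain

$$E[P^{\mathbb G}_t\mid\mathcal F_t]\le E[A_t\mid\mathcal F_t]+\min\{0,\,E[B_t+\beta P^{\mathbb G}_{t+1}\mid\mathcal F_t]\}.\tag{B.3}$$

Let $\delta_t$ be the essential supremum of $(E[P_t^{\mathbb G}\mid\mathcal F_t]-P_t^{\mathbb F})^+$. Equations (B.2) and (B.3) give $\delta_t\le\beta\delta_{t+1}$. The derivatives of all value functions at $x$ are uniformly bounded, so $\delta_0=0$. Hence $I'(x)=EP_0^{\mathbb G}-EP_0^{\mathbb F}\le0$. ∎
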